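\documentclass{article}

\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\let\phi=\varphi
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title{Unimodality, Products and Correlation \\
  for Distributions on the Torus}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Models for several angles are usually built in imitation of the
  multivariate normal family, which is unimodal, is closed under
  multiplication of densities, and has a free mean and a free
  covariance matrix.  The multivariate von Mises distribution and its
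  relatives each give up one of these properties.  We show that, for
  positive real-analytic densities, this cannot be avoided.  Suppose
  that a family of such densities on the $p$-torus is unimodal, is
  closed under normalised products, and allows a non-degenerate mode
  to be moved smoothly to any point.  Then its log-densities span at
  most $2p$ dimensions modulo constants, and the precision matrices of
  all members with a given mode are diagonal in a common basis.  Thus
  there is room for $p$ means and $p$ concentrations, but not for one
  further parameter.  We also classify the case of equality.  It is
  described by $p$ closed curves in $\R^{2p}$, and the independent von
  Mises model corresponds to $p$ circles.
\end{abstract}


\section{Introduction}

The local shape of a protein or an RNA molecule is recorded as a
vector of angles, that is, as a point on the torus
$\T^p=(\R/2\pi\Z)^p$.  Such data form clusters, within which the
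angles are correlated.  A model for one cluster should therefore play
the part which the normal family plays in $\R^p$.  Candidates include
the general bivariate model of \citet{Ma75}, the sine and cosine
models \citep{SiHnDe02,MaTaSu07} and the torus graphs of
\citet{KleinEtAl20}.  All of them are multimodal for some parameter
values, which is a nuisance when they serve as components of a mixture
\citep{MardiaEtAl12}.

The multivariate von Mises distribution of \citet{MardiaEtAl08} has
density proportional to
\begin{equation}\label{eq:MVM}
  \exp\Bigl(\sum_{i}\kappa_i\cos(\theta_i-\mu_i)
    +\frac12\sum_{i,j}\lambda_{ij}\sin(\theta_i-\mu_i)\sin(\theta_j-\mu_j)\Bigr),
\end{equation}
where $\Lambda=(\lambda_{ij})$ is symmetric with zero diagonal.
\citet{MaVo14} proved that it is unimodal whenever
$P=\diag(\kappa)-\Lambda$ is positive definite.  Here $P$ is the
\emph{precision matrix}, by which we mean minus the Hessian of the
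log-density at the mode, and every positive definite $P$ occurs.  One
property of the normal family is lost, however: a product of two such
densities with different means is in general not of the same form.
Closure under products is what keeps Bayesian updating inside a model,
and it holds for every exponential family whose natural parameters
range over a convex cone.  In this article we ask whether a better
choice of model, or of constraints on its parameters, could retain
unimodality, products and correlation together.

Throughout, $p\geq2$ and $\CF$ is a family of strictly positive,
real-analytic probability densities on $\T^p$.  We call a function $f$
\emph{unimodal} if all sets $\{f\geq t\}$ are connected.  This is a
mild requirement.  It holds as soon as all local maxima are global and
form a connected set, so the uniform density and densities with a
ridge of maxima are allowed.  A maximum is \emph{non-degenerate} if
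the Hessian there is negative definite.  We consider three conditions.
\begin{itemize}
\item[(U)] Every member of $\CF$ is unimodal.
\item[(P)] The normalised product of any two members, equal or not, is
  a member.
\item[(L)] There are members $\phi_\mu$, $\mu\in\T^p$, such that
  $\phi_\mu$ has a non-degenerate maximum at $\mu$ and
  $(\mu,x)\mapsto\phi_\mu(x)$ is twice continuously differentiable.
\end{itemize}
The \emph{dimension} of $\CF$ is the dimension of the linear span of
its log-densities, modulo constants.  We do not assume that it is
finite, nor that $\CF$ is invariant under rotations.

Our main result, theorem~\ref{T:main}, states that an analytic family
with (U), (P) and (L) has dimension at most $2p$, and that the
position of the mode determines a basis in which all precision
matrices are diagonal.  The bound is attained by $p$ independent von
Mises distributions, and theorem~\ref{T:max} describes all cases of
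equality.  None of the three conditions can be dropped.  The
densities~\eqref{eq:MVM} with positive definite $P$ satisfy (U) and
(L), the same densities with fixed $\mu$ satisfy (U) and (P), and the
torus graphs satisfy (P) and (L).  In each case all precision matrices
occur.  Compactness of the sample space is not the obstacle either:
the Bingham distributions on $p$-dimensional real projective space
satisfy all three conditions and have $p(p+3)/2$ parameters, as many
as the normal family.

The closest earlier work is in differential geometry.  An exponential
family with \emph{unrestricted} natural parameter is unimodal exactly
when its sufficient statistic has Banchoff's two-piece property
\citep[see][]{Ba70,BaKu97}.  For immersions with this property,
\citet{Ku70} bounds the dimension by $p(p+3)/2$, and \citet{LiPo71}
show that equality forces the embedding which underlies the Bingham
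family.  For $\T^2$ this gives the bound $4$, and \citet{Th91}
describes the analytic tori which attain it.  \citet{PiTh89} treat
$p=3$ under the stronger assumption of tautness, which controls
critical points of every index; see \citet{Ce26} for a recent survey.
We are not aware of a published bound for $\T^p$ which is linear in
$p$, even in the taut case.  In the taut case all critical sets are
manifolds \citep{Oz86}.  Our assumptions concern only maxima, and only
within a cone of parameters which may be narrow, so the main task is
to recover information about the other critical points.

In section~\ref{S:modes} we show that some positive combinations of
the log-densities are maximal along closed curves, and that these
curves wind round the torus in $p$ independent directions.  In
section~\ref{S:corr} we continue the curves analytically beyond the
range where they are maxima.  Each winding direction then occupies one
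eigenvalue of the Hessian, and this leads to the main result.
Finally, section~\ref{S:max} treats the families of dimension~$2p$.


\section{Extended Modes}
\label{S:modes}

In this section we assume (U), (P) and (L) and construct modes which
are closed curves.  We write $H_f(x)$ for the Hessian of $f$ at $x$,
and its \emph{corank} is the dimension of its kernel.  Functions
modulo constants are represented by functions with mean zero.

Two simple facts will be used repeatedly.  First, a strict local
maximum of a unimodal function is its only global maximum, since it is
an isolated point of a connected set.  Secondly, a uniform limit $f$
of continuous unimodal functions is unimodal.  Indeed, suppose that
$\{f\geq t\}$ is split by two disjoint open sets.  Outside these we
have $f\leq t-2\delta$ for some $\delta>0$, so they also split
$\{g\geq t-\delta\}$ whenever $|g-f|<\delta$.

\begin{lemma}\label{L:finite}
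  Every finite subset of $\CF$ lies in a finite set $\CF_0\subseteq\CF$
  with the following properties.  Let $V$ be the span of the
  log-densities of $\CF_0$ modulo constants, and let $K$ be the set of
  their linear combinations with strictly positive coefficients.
  \begin{enumerate}
  \item $K$ is an open convex cone in $V$ and its elements are unimodal.
  \item For every $x$, the map $f\mapsto\nabla f(x)$ from $V$ to $\R^p$
    is onto.
  \item There is an analytic map $x\mapsto e_x$ from $\T^p$ to $K$ such
    that $e_x$ has a non-degenerate maximum at $x$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The set $K$ is the image of an open orthant under a surjective
  linear map, so it is an open convex cone.  Combinations with positive
  rational coefficients are unimodal by (P) and (U), and the first
  statement follows by taking limits.

  Fix $x$.  The map $\mu\mapsto\nabla\log\phi_\mu(x)$ vanishes at
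  $\mu=x$.  Differentiating the identity $\nabla\log\phi_\mu(\mu)=0$
  shows that its derivative there is $-H_{\log\phi_x}(x)$, which is
  invertible.  We can therefore choose $\mu_0,\ldots,\mu_p$ near $x$
  such that the functions $\log\phi_{\mu_k}$ have negative definite
  Hessians at $x$, and $0$ is an interior point of the convex hull of
  their gradients at $x$.  Both properties persist in a neighbourhood
  of $x$.  Cover $\T^p$ by finitely many such neighbourhoods and
  include the corresponding densities in $\CF_0$.  This gives the
  second statement.  Moreover, for any $x$ we can add to a small
  positive multiple of $\sum_{\phi\in\CF_0}\log\phi$ a convex
  combination of $p+1$ of these functions which cancels its gradient
  at $x$.  The result lies in $K$ and has a non-degenerate maximum
  at~$x$.

  Put $W_x=\{f\in V:\nabla f(x)=0\}$ and fix an inner product on $V$.
  By the second statement, the orthogonal projection $Q_x$ onto $W_x$
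  is analytic in $x$.  The elements of $K\cap W_x$ with negative
  definite Hessian at $x$ form a non-empty convex set.  If $f$ belongs
  to it, then $Q_yf$ belongs to the corresponding set for all $y$ near
  $x$.  A partition of unity thus gives a continuous choice of $e_x$.
  We approximate it uniformly by a trigonometric polynomial in $x$ and
  apply $Q_x$ to obtain an analytic one.
\end{proof}

From now on we fix $V$, $K$, $W_x$, $Q_x$ and $e_x$ as above and put
$N=\dim V$.  A basis of $V$ defines a map $T\colon\T^p\to\R^N$, and
elements of $V$ become linear functions on $\R^N$.  The map $T$ is an
immersion.  It is injective, because $x$ is the only global maximum of
$e_x$.  We identify $\T^p$ with the analytic submanifold
$M=T(\T^p)$; gradients and Hessians always refer to the angles.  Every
point of $M$ is an extreme point of the convex hull of $M$, so no
three points of $M$ are collinear.

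An \emph{oval} is an embedded closed analytic curve in $M$ which lies
in a two-dimensional affine plane of $\R^N$.  Its \emph{class} is its
vector of winding numbers $\pm\alpha\in\Z^p$, defined up to sign.  We
say that $h$ is \emph{critical along} an oval if $\nabla h$ vanishes
at all its points.

\begin{lemma}\label{L:oval}
  Let $\Pi_0$ be an affine plane such that $\Pi_0\cap M$ contains a
  connected set with more than one point.
  \begin{enumerate}
  \item $\Pi_0\cap M$ is an oval.  It is a convex curve with
    non-vanishing curvature.
  \item There is an analytic map $\gamma(\Pi,s)\in\R^N$, defined for
    planes $\Pi$ near $\Pi_0$ and $s\in\T^1$, such that
    $\gamma(\Pi,\cdot)$ is an embedded closed curve in $\Pi$ which
    contains $\Pi\cap M$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  Let $r$ be the nearest point projection onto $M$, which is analytic
  near $M$, and put $R(z)=e_{r(z)}(z-r(z))$.  Then $R=0$ on $M$.  Since
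  $e_y$ vanishes on the tangent space at $y\in M$, the derivative of
  $R$ at $y$ is $e_y$.  For $y\in\Pi_0\cap M$ the function $e_y$ is not
  constant on $\Pi_0$, because $\Pi_0$ contains a second point of $M$.
  Hence $\{R=0\}$ meets $\Pi_0$ transversally at these points, and the
  intersection is an analytic curve near $\Pi_0\cap M$.

  We apply the identity theorem to $z-r(z)$ along this curve.  It
  shows that near any non-isolated point the set $\Pi_0\cap M$
  coincides with the curve.  The non-isolated points thus form a
  non-empty compact one-dimensional manifold, which contains a closed
  curve $C$.  All of $\Pi_0\cap M$ lies on the boundary of its convex
  hull in $\Pi_0$.  This boundary is a simple closed curve, so it
  equals $C$.  The curvature at $y$ is non-zero because $e_y$ has a
  non-degenerate maximum on $C$ at $y$.

  For the second statement take a thin tube around $C$ in $\R^N$.  By
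  transversality and the implicit function theorem, each normal disc
  of the tube contains exactly one point $\gamma(\Pi,s)$ of
  $\Pi\cap\{R=0\}$, and this point depends analytically on $(\Pi,s)$.
  By compactness, $\Pi\cap M$ lies in the tube for $\Pi$ near $\Pi_0$.
\end{proof}

If $\Pi\cap M$ is an oval and $\Pi$ is near $\Pi_0$, then the oval
must be the whole curve $\gamma(\Pi,\cdot)$.  This gives the following
\emph{compactness property}: every sequence of ovals with diameters
bounded away from zero has a subsequence which converges in $C^1$ to
an oval.  Indeed, along a subsequence the planes converge, and the
ovals converge in the Hausdorff metric to a connected set with more
than one point, so the lemma applies to the limiting plane.  The
classes along the subsequence are eventually equal to the class of the
limit.  The condition on the diameters holds automatically for ovals
of non-zero class.

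\begin{lemma}\label{L:arc}
  Let $h\in W_x$ and let $H_h(x)$ have corank one.  There is a
  neighbourhood $B$ of $x$ such that, for every $g\in V$ near $h$, the
  critical points of $g$ in $B$ lie on one analytic arc.  In
  particular, no such $g$ is critical along an oval contained in $B$,
  and $h$ is critical along at most one oval through $x$.
\end{lemma}

\begin{proof}
  Choose orthogonal coordinates $(s,y)\in\R\times\R^{p-1}$ centred at
  $x$, with the $s$-axis along the kernel, and solve $\nabla_yg=0$ for
  $y$ by the implicit function theorem.  An arc contains no closed
  curve.  Two ovals through $x$ along which $h$ is critical share a
  piece of the arc, so they have the same plane and coincide.
\end{proof}

The next lemma shows that a maximum of corank one is never isolated.
The second half of its proof adapts the top-set argument of
\citet{Ku70}.  We write $F(h)$ for the set of global maxima of $h$.

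\begin{lemma}\label{L:top}
  Let $h\in K\cap W_x$ and let $H_h(x)$ be negative semi-definite of
  corank one.  Then $F(h)$ is an oval through $x$.
\end{lemma}

\begin{proof}
  For $\eps>0$ the function $h+\eps e_x\in K$ has a strict local, and
  hence global, maximum at $x$.  Thus $x\in F=F(h)$.

  Suppose that $x$ is isolated in $F$.  Take a small box around $x$ in
  the coordinates $(s,y)$ of the previous proof, and put
  $g=h-\eps e_x$.  For small $\eps>0$ we have $g\in K$, we have
  $g<g(x)$ on the boundary of the box, and by concavity $g\leq g(x)$
  on the slice $s=0$.  Along the $s$-axis, $g$ has a strict local
  minimum at $x$.  For $t$ slightly larger than $g(x)$, the set
  $\{g\geq t\}$ therefore meets both halves of the box but not their
  boundaries.  This contradicts unimodality.  Hence $x$ is not
  isolated.  By the identity theorem, $h$ is constant on the arc from
  lemma~\ref{L:arc}, and $F$ coincides with this arc near $x$.

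  Next we show that every $f\in V$ is unimodal on $F$.  Suppose that
  two disjoint open subsets of $M$ split $F\cap\{f\geq t\}$, and let
  $Y$ be the complement of their union.  We have $f<t$ on a
  neighbourhood of $Y\cap F$, and on the rest of $Y$ the function $h$
  is bounded away from its maximum.  For small $\eps>0$ it follows
  that $h+\eps f<h(x)+\eps t$ on $Y$.  The same open sets then split
  $\{h+\eps f\geq h(x)+\eps t\}$, which is impossible since
  $h+\eps f\in K$.

  Now let $f\in V$ have vanishing first and second derivatives along
  the arc at $x$.  Both functions $\pm f+\eps e_x$ have a strict local
  maximum on $F$ at $x$, and so a global one.  Letting $\eps\to0$ we
  see that $f$ is constant on $F$.  These $f$ form a subspace of
  codimension at most two, so $F$ lies in a plane.  By
  lemma~\ref{L:oval} it lies in an oval.  Since $h$ is constant on an
  arc of this oval, it is constant on all of it.
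\end{proof}

\begin{proposition}\label{P:generate}
  The classes of the ovals $F(h)$ from lemma~\ref{L:top} generate the
  group $\Z^p$.
\end{proposition}

\begin{proof}
  The set
  \begin{equation*}
    E=\{(x,f)\in\T^p\times V:\nabla f(x)=0\}
  \end{equation*}
  is an analytic manifold of dimension $N$.  Its tangent vectors at
  $(x,f)$ are the pairs $(v,g)$ with $H_f(x)v+\nabla g(x)=0$.  Let
  $q(x,f)=f$.  For $m\geq2$, let $B_m$ be the set of $(x,f)\in E$ such
  that $f\in K$, $x\in F(f)$ and $H_f(x)$ has corank $m$.  We first
  show that two-parameter families in $K$ can avoid the sets $q(B_m)$.

  Near a point of $B_m$, the sum $\sigma$ of the $m$ largest
  eigenvalues of $H_f(x)$ is a smooth function on $E$.  At points of
  $B_m$ it vanishes, and its derivative is
  \begin{equation*}
    d\sigma(v,g)=\sum_{i=1}^m
      \bigl(v_i^\top H_g(x)v_i+D^3f(x)[v,v_i,v_i]\bigr),
  \end{equation*}
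  where $v_1,\ldots,v_m$ is an orthonormal basis of $\ker H_f(x)$.
  Since $d\sigma(0,e_x)<0$, the set $B_m$ is covered by countably many
  smooth hypersurfaces $Y=\{\sigma=0\}$ in $E$.  Because $x$ is a
  maximum, the symmetric form $D^3f(x)$ vanishes on $\ker H_f(x)$.
  The vectors $(v_i,0)$ are therefore tangent to $Y$, and $dq$ maps
  them to zero.  Thus $q|_Y$ has rank at most $N-1-m\leq N-3$ at the
  points of $B_m$.

  Let $\ell$ be a smooth loop in $\T^p$, parametrised by the unit
  circle.  As $K$ is convex, there is a smooth map $k\colon\R^2\to K$
  with $k(z)=e_{\ell(z)}$ for $|z|=1$.  The map
  $(y,z)\mapsto q(y)-k(z)$ from $Y\times\R^2$ to $V$ has rank at most
  $N-1$ whenever $y\in B_m$.  By Sard's theorem there are arbitrarily
  small $g\in V$ such that no function $h_z=k(z)+g$ lies in any
  $q(B_m)$.  If $g$ is small enough, then $h_z\in K$ for $|z|\leq1$,
  and so $F(h_z)$ is either a point or an oval from
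  lemma~\ref{L:top}.  For $|z|=1$ it is a point close to $\ell(z)$,
  and these points form a loop homotopic to $\ell$.

  Let $\Gamma\subseteq\Z^p$ be the group generated by the classes in
  question, and consider the covering $\R^p/2\pi\Gamma\to\T^p$.  Each
  $F(h_z)$ with $|z|\leq1$ has a tubular neighbourhood over which this
  covering is trivial.  For $z'$ near $z$, the set $F(h_{z'})$ is a
  connected subset of that neighbourhood.  The pairs consisting of a
  point $z$ and a component of the preimage of $F(h_z)$ therefore form
  a covering space of the closed unit disc.  Since the disc is simply
  connected, this covering has a continuous section.  On the boundary
  circle the section gives a closed lift of a loop homotopic to
  $\ell$.  Hence the winding vector of $\ell$ lies in $\Gamma$.  As
  $\ell$ was arbitrary, $\Gamma=\Z^p$.
\end{proof}


\section{Correlation}
\label{S:corr}

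In this section we use the ovals to determine the Hessians of all
functions in $W_x$, whether or not they lie in $K$.  Put
$G_x=-H_{e_x}(x)$ and, for $(x,f)\in E$,
\begin{equation*}
  A(x,f)=G_x^{-1/2}H_f(x)G_x^{-1/2}.
\end{equation*}
A number $\rho$ is an eigenvalue of $A(x,f)$ with multiplicity $m$ if
and only if the Hessian of $f+\rho e_x$ at $x$ has corank $m$.  For
$\alpha\neq0$ we say that $\rho$ \emph{carries} $\pm\alpha$ if
$f+\rho e_x$ is critical along an oval through $x$ of class
$\pm\alpha$.  By the compactness property, this is a closed condition
on $(x,f,\rho)$.  By lemma~\ref{L:arc}, a simple eigenvalue carries at
most one class.

We need Rellich's theorem \citep[chapter~II, section~6]{Ka76}: for a
real symmetric matrix which depends analytically on $t\in\R$, the
eigenvalues and an orthonormal basis of eigenvectors can be chosen as
analytic functions of $t$.  We call these eigenvalue functions
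\emph{branches}.  Two branches are either identical or agree only on a
discrete set.

\begin{lemma}\label{L:continue}
  Let $(x_t,f_t)$, $t\in\R$, be an analytic curve in $E$, and let
  $\rho(t)$ be a branch for $A(x_t,f_t)$ which is simple for some $t$.
  If $\rho(t)$ carries $\pm\alpha$ for all $t$ in some open interval,
  then it does so for all $t\in\R$.
\end{lemma}

\begin{proof}
  Put $h_t=f_t+\rho(t)e_{x_t}$ and $H_t=H_{h_t}(x_t)$.  By Rellich's
  theorem there is an analytic unit vector $u_t\in\ker H_t$.  It spans
  the kernel for all $t$ outside a discrete set $D$.

  We first find the only plane in which the oval can lie.  Let
  $t\notin D$, and suppose that $h_t$ is critical along an oval
  $c(s)$, parametrised with unit speed in $\T^p$ and with $c(0)=x_t$.
  Differentiating $\nabla h_t(c(s))=0$ gives $c'(0)=\pm u_t$.
  Differentiating again and using $u_t^\top c''(0)=0$, we find that
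  $c''(0)$ equals
  \begin{equation*}
    w_t=-(H_t+u_tu_t^\top)^{-1}\,D^2(\nabla h_t)(x_t)[u_t,u_t].
  \end{equation*}
  So the oval lies in the plane $\Pi_t$ through $T(x_t)$ spanned by
  \begin{equation*}
    a_t=DT(x_t)u_t,\qquad b_t=D^2T(x_t)[u_t,u_t]+DT(x_t)w_t.
  \end{equation*}
  These formulas make sense for all $t\notin D$, whether or not there
  is an oval.  The two vectors are independent, since $a_t\neq0$,
  $e_{x_t}(a_t)=0$ and $e_{x_t}(b_t)<0$.  The vector $a_t$ is analytic
  and $b_t$ is meromorphic.  Near $t_0\in D$ we may replace $b_t$ by
  its component orthogonal to $a_t$, multiplied by the power of
  $t-t_0$ which makes it analytic and non-zero.  Hence $\Pi_t$ extends
  to an analytic family of planes for $t\in\R$, with $T(x_t)\in\Pi_t$.

  Consider the set of $t$ such that $\Pi_t\cap M$ is an oval of class
  $\pm\alpha$ along which $h_t$ is critical.  It is closed by the
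  compactness property, and by assumption it has a component $I$ of
  positive length.  Suppose that $I$ has a finite endpoint $t_0$, and
  take $\gamma$ from lemma~\ref{L:oval} for the plane $\Pi_{t_0}$.
  For each $s$, the equations
  \begin{equation*}
    \gamma(\Pi_t,s)=r\bigl(\gamma(\Pi_t,s)\bigr),\qquad
    \nabla h_t\bigl(r(\gamma(\Pi_t,s))\bigr)=0
  \end{equation*}
  are analytic in $t$ on an interval around $t_0$ which does not
  depend on $s$.  They hold on one side of $t_0$, and therefore on
  both.  Thus $\gamma(\Pi_t,\cdot)$ is an oval along which $h_t$ is
  critical for all $t$ near $t_0$, and by continuity its class is
  $\pm\alpha$.  This contradicts the choice of $t_0$, so $I=\R$.
\end{proof}

Let $\Omega\subseteq E$ be the open set on which the number of
distinct eigenvalues of $A(x,f)$ is largest.  Any two points of $E$
lie on an analytic curve, for example on a curve $(x_t,Q_{x_t}f_t)$
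with $x_t$ and $f_t$ affine in $t$.  If an analytic curve meets
$\Omega$, then it lies in $\Omega$ exactly at those $t$ where
non-identical branches take different values.  In particular $\Omega$
is dense, and a branch which is simple somewhere is simple wherever
the curve is in $\Omega$.

\begin{proposition}\label{P:label}
  There is a basis $\alpha_1,\ldots,\alpha_p$ of $\Z^p$ with the
  following property.  At every point of $\Omega$ the eigenvalues of
  $A(x,f)$ are simple, and they can be numbered in exactly one way so
  that the $j$th eigenvalue carries $\pm\alpha_j$.  With this
  numbering they are continuous on $\Omega$.
\end{proposition}

\begin{proof}
  Let $(x,h)$ be as in lemma~\ref{L:top} and suppose that $F(h)$ has
  class $\pm\alpha\neq0$.  For $(y,f)\in E$ near $(x,h)$, the largest
  eigenvalue $\rho$ of $A(y,f)$ is simple and close to $0$.
  Lemma~\ref{L:top} thus applies to $f+\rho e_y\in K$ and gives an
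  oval of maxima through $y$.  By lemma~\ref{L:arc}, the diameters of
  these ovals are bounded away from zero.  Any limit of them as
  $(y,f)\to(x,h)$ is contained in $F(h)$, and so equals $F(h)$.  By
  the compactness property, the largest eigenvalue therefore carries
  $\pm\alpha$ on a whole neighbourhood of $(x,h)$.  We join $(x,h)$ to
  an arbitrary point of $\Omega$ by an analytic curve and apply
  lemma~\ref{L:continue}.  This shows that $\pm\alpha$ is carried by a
  simple eigenvalue at every point of $\Omega$.

  There are at most $p$ simple eigenvalues, and each carries at most
  one class.  So at most $p$ non-zero classes occur in
  proposition~\ref{P:generate}.  Since they generate $\Z^p$, there are
  exactly $p$ of them, they form a basis, and all eigenvalues are
  simple.  Finally, for fixed $k$, the subsets of $\Omega$ on which the
  $k$th largest eigenvalue carries $\pm\alpha_1,\ldots,\pm\alpha_p$
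  are relatively closed and form a partition.  They are therefore
  open, and continuity follows.
\end{proof}

The functions $f$ and $-f$ have the same critical points, while their
eigenvalues come in opposite order.  On a path from $f$ to $-f$ every
two branches must consequently cross.  The next proof shows that this
many crossings are possible only for commuting matrices.  Its final
step is the theorem of \citet{MoTa52} on symmetric matrices with
``property~L''.

\begin{proposition}\label{P:commute}
  For every $x\in\T^p$ the matrices $A(x,f)$, $f\in W_x$, commute.
\end{proposition}

\begin{proof}
  Let $(x,f)\in\Omega$ and $g\in W_x$, and put $A=A(x,f)$ and
  $B=A(x,g)$.  Let $\rho_1(t),\ldots,\rho_p(t)$ be the branches along
  the curve $(x,f\cos t+g\sin t)$, numbered at $t=0$ as in
  proposition~\ref{P:label}.  Then $\rho_j(t)$ carries $\pm\alpha_j$
  for $t$ near $0$, and by lemma~\ref{L:continue} for all $t$.  At
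  $t=\pi$ the curve reaches $(x,-f)\in\Omega$.  There the eigenvalue
  $-\rho_j(0)$ carries $\pm\alpha_j$, because $-f-\rho_j(0)e_x$ has
  the same critical points as $f+\rho_j(0)e_x$.  By uniqueness of the
  numbering,
  \begin{equation}\label{eq:odd}
    \rho_j(\pi)=-\rho_j(0),\qquad j=1,\ldots,p.
  \end{equation}

  For $0<t<\pi$ put $z=\cot t$ and $r_j(z)=\rho_j(t)/\sin t$.  These
  are the eigenvalues of $zA+B$, and they are analytic for $z\in\R$.
  By~\eqref{eq:odd}, each difference $r_i-r_j$ with $i\neq j$ has a
  real zero.  The discriminant
  \begin{equation*}
    \Delta(z)=\prod_{i<j}\bigl(r_i(z)-r_j(z)\bigr)^2
  \end{equation*}
  is a non-zero polynomial of degree at most $p(p-1)$, and we have
  found $p(p-1)$ real zeros, counted with multiplicity.  So it has no
  other zeros.  The eigenvalues of $zA+B$ are thus distinct in the
  open upper and lower half-planes, and each $r_j$ continues to an
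  entire function.  Since $|r_j(z)|\leq|z|\,\|A\|+\|B\|$, Liouville's
  theorem gives $r_j(z)=a_jz+b_j$.

  Choose an orthonormal basis in which $A=\diag(a_1,\ldots,a_p)$.  The
  $a_j$ are distinct and $A+\eps B$ has eigenvalues $a_j+\eps b_j$, so
  first-order perturbation theory gives $b_j=B_{jj}$.  The $b_j$ are
  also the eigenvalues of $B$, whence
  $\sum_jB_{jj}^2=\sum_{i,j}B_{ij}^2$.  Thus $B$ is diagonal.  As $g$
  was arbitrary, the claim holds for all $x$ in the open dense set
  \begin{equation*}
    U=\{x\in\T^p:(x,f)\in\Omega\mbox{ for some }f\}.
  \end{equation*}
  It extends to all $x$ by continuity of $Q_x$.
\end{proof}

It remains to show that a function in $W_x$ is determined by its
Hessian.  Let $(x,g)\in\Omega$.  For $y$ near $x$, the unit
eigenvectors of $A(y,Q_yg)$, multiplied by $G_y^{-1/2}$, give analytic
vector fields $u_1,\ldots,u_p$.  In this basis $H_f(y)$ is diagonal
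for every $f\in W_y$.  Up to order and sign the $u_j$ do not depend
on $g$.  The eigenvalues of $A(y,f)$ are
\begin{equation*}
  \lambda_j(y,f)=u_j(y)^\top H_f(y)\,u_j(y),
\end{equation*}
and $\lambda_j(y,e_y)=-1$.

If $(x,f)\in\Omega$, then $h=f+\lambda_j(x,f)e_x$ is critical along an
oval through $x$.  At points $y$ of this oval near $x$ we have
$\lambda_i(y,h)\neq0$ for $i\neq j$, so its tangent, which lies in
$\ker H_h(y)$, is parallel to $u_j$.  The oval thus contains a piece
of the integral curve of $u_j$ through $x$, and does not depend on
$f$.  We denote it by $C_j(x)$.  Its plane is spanned by the first two
derivatives of $T$ along the integral curve.  By lemma~\ref{L:oval},
$C_j(x)$ therefore depends analytically on $x$.  We number and orient
the $u_j$ so that $C_j(x)$ has winding vector $\alpha_j$.  This makes
them analytic vector fields on all of $U$.  By the identity theorem,
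the integral curve of $u_j$ through $x$ stays in $C_j(x)$ for as long
as it is defined, and $C_j$ is constant along it.

\begin{lemma}\label{L:rank}
  Let $x\in U$, $C=C_j(x)$ and $y\in C$, and let $w\neq0$ be tangent
  to $C$ at $y$.
  \begin{enumerate}
  \item A function $f\in W_y$ is critical along $C$ if and only if
    $w^\top H_f(y)w=0$.
  \item If $h\in V$ is critical along $C$, then
    $\rank H_h(x)\leq\rank H_h(y)$.
  \end{enumerate}
\end{lemma}

\begin{proof}
  The condition in the first statement is clearly necessary, and it
  defines a subspace of $W_y$ of dimension $N-p-1$.  The linear map
  $f\mapsto f+\lambda_j(x,f)e_x$ on $W_x$ has rank $N-p-1$.  Its values
  are critical along $C$ for $f$ in a non-empty open set, and hence
  for all $f$.  Comparing dimensions proves the first statement.

  For $x'$ near $x$ put
  $h_{x'}=Q_{x'}h+\lambda_j(x',Q_{x'}h)e_{x'}$.  Then $h_x=h$, and by
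  the first statement $h_{x'}$ is critical along $C_j(x')$.
  Parametrise these ovals analytically as $c_{x'}(s)$, and write
  $c=c_x$, $x=c(s_0)$ and $y=c(s_1)$.  We differentiate
  $\nabla h_{x'}(c_{x'}(s))=0$ at $x'=x$ in the direction $v\in\R^p$
  to get
  \begin{equation}\label{eq:jacobi}
    \nabla g_v\bigl(c(s)\bigr)+H_h\bigl(c(s)\bigr)J(s)v=0.
  \end{equation}
  Here $g_v\in V$ is the derivative of $h_{x'}$, and $J(s)v$ is the
  derivative of $c_{x'}(s)$.  Since $x'\in C_j(x')$, the vector
  $J(s_0)v-v$ is tangent to $C$.

  The tangent $c'(s)$ lies in the kernel of $H_h(c(s))$,
  so~\eqref{eq:jacobi} shows that $g_v$ is constant on $C$.  Now
  suppose that $H_h(y)J(s_1)v=0$.  Then $g_v\in W_y$, and by the first
  statement $g_v$ is critical along $C$.  Equation~\eqref{eq:jacobi}
  at $s_0$ then gives $H_h(x)v=0$.  Thus the kernel of $H_h(y)J(s_1)$
  is contained in the kernel of $H_h(x)$, which proves the second
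  statement.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{T:main}
  Let $\CF$ be a family of positive real-analytic densities on $\T^p$
  which satisfies {\rm (U)}, {\rm (P)} and {\rm (L)}.
  \begin{enumerate}
  \item The dimension of $\CF$ is at most $2p$.
  \item For every $x\in\T^p$ there is a basis of $\R^p$ in which the
    quadratic form $H_f(x)$ is diagonal for every linear combination
    $f$ of the log-densities with $\nabla f(x)=0$.  In particular, the
    precision matrices of the members with mode $x$ span at most $p$
    dimensions.
  \end{enumerate}
\end{theorem}

\begin{proof}
  Let $V$ be as in lemma~\ref{L:finite}.  Let $y\in U$ and $f\in W_y$
  with $H_f(y)=0$.  If $x$ lies on the integral curve of $u_j$ through
  $y$, then $C_j(x)=C_j(y)$, and lemma~\ref{L:rank} gives
  $\nabla f(x)=0$ and $H_f(x)=0$.  By following $u_1,\ldots,u_p$ in
  turn we reach every point in a neighbourhood of $y$.  So $f$ is
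  constant on this neighbourhood, and by analyticity $f=0$ in $V$.
  Together with proposition~\ref{P:commute} this shows that
  \begin{equation}\label{eq:inj}
    W_y\to\R^p,\qquad
    f\mapsto\bigl(\lambda_1(y,f),\ldots,\lambda_p(y,f)\bigr)
  \end{equation}
  is injective for all $y\in U$.  Hence $\dim V=p+\dim W_y\leq2p$.

  Any finitely many log-densities lie in such a space $V$.  Therefore
  $\CF$ has dimension at most $2p$, and we may take $V$ to be the span
  of all log-densities.  By proposition~\ref{P:commute} the symmetric
  matrices $A(x,f)$, $f\in W_x$, have a common orthonormal basis of
  eigenvectors.  Multiplying it by $G_x^{-1/2}$ gives the basis in the
  second statement.
\end{proof}

The first corollary shows that no convex constraint on the natural
parameters can make a larger model unimodal while its mode stays free.

\begin{corollary}\label{C:exp}
  Consider densities on $\T^p$ proportional to $\exp(b+\eta^\top S)$,
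  where $b\colon\T^p\to\R$ and $S\colon\T^p\to\R^d$ are analytic, the
  components of $S$ are linearly independent modulo constants, and
  $\eta$ ranges over a convex set with non-empty interior.  If this
  family satisfies {\rm (L)} and $d>2p$, then it has a member which is
  not unimodal.
\end{corollary}

\begin{proof}
  By convexity, a product of $n$ members is proportional to the $n$th
  power of a member.  If all members were unimodal, their normalised
  finite products would satisfy (U), (P) and (L) and would have
  dimension at least $d$.
\end{proof}

The second corollary characterises the independent von Mises model.

\begin{corollary}\label{C:rot}
  Let $\CF$ be as in theorem~\ref{T:main} and, in addition, invariant
  under all rotations $x\mapsto x+\mu$.  Then there is a basis
  $k_1,\ldots,k_p$ of $\Z^p$ such that, under every member of $\CF$,
  the angles $k_1^\top x,\ldots,k_p^\top x$ are independent and have
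  von Mises distributions.
\end{corollary}

\begin{proof}
  The span of the log-densities is finite-dimensional and rotation
  invariant.  It is thus spanned by pairs $\cos(k^\top x)$,
  $\sin(k^\top x)$ with $k\in\Z^p$, and by the theorem there are at
  most $p$ pairs.  Since $T$ is injective, the vectors $k$ generate
  $\Z^p$, so they form a basis.  The corresponding change of angles
  preserves the uniform distribution.
\end{proof}


\section{Maximal Families}
\label{S:max}

In this section we determine the families of dimension exactly $2p$.
They are all obtained from the following construction.  We call
analytic curves $m_1,\ldots,m_p\colon\T^1\to\R^{2p}$ \emph{admissible}
if three conditions hold for every $\theta\in\T^p$.
\begin{itemize}
\item[(a)] The $2p$ vectors $m_j(\theta_j)$, $m_j'(\theta_j)$ form a
  basis of $\R^{2p}$.
\item[(b)] In the quotient of $\R^{2p}$ by the span of
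  $m_i(\theta_i)$, $m_i'(\theta_i)$ for $i\neq j$, the curve $m_j$
  winds once round the origin, for each $j$.
\item[(c)] The solution $S(\theta)\in\R^{2p}$ of the linear equations
  \begin{equation}\label{eq:S}
    m_j(\theta_j)^\top S(\theta)=1,\qquad
    m_j'(\theta_j)^\top S(\theta)=0,\qquad j=1,\ldots,p,
  \end{equation}
  satisfies $b_j(\theta):=-m_j''(\theta_j)^\top S(\theta)>0$ for all
  $j$.
\end{itemize}
The function $S$ will be the sufficient statistic.  The next lemma
converts the natural parameter into means and concentrations.

\begin{lemma}\label{L:polar}
  Let $p\geq1$ and assume {\rm (a)} and {\rm (b)}.  Then
  \begin{equation*}
    \Psi\colon\C^p\to\R^{2p},\qquad
    \Psi(z)=\sum_{j=1}^p|z_j|\,m_j(\arg z_j),
  \end{equation*}
  is a bijection, and $\Psi$ and $\Psi^{-1}$ are Lipschitz continuous.
\end{lemma}

\begin{proof}
  Each summand is positively homogeneous and smooth away from $z_j=0$,
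  so $\Psi$ is Lipschitz.  By~(a) we have $|\Psi(z)|\geq c|z|$ for some
  $c>0$.

  We first note that if $\Psi$ is a homeomorphism, then $\Psi^{-1}$ is
  Lipschitz.  Where all $z_j\neq0$, the derivative of $\Psi$ maps an
  orthonormal basis to the basis in~(a), so its inverse is uniformly
  bounded.  The image of the remaining points is a finite union of
  Lipschitz images of $\R^{2p-2}$, which almost every translate of a
  given line segment avoids.  Integrating along such translates and
  using continuity gives the claim.

  We show by induction on $p$ that $\Psi$ is a homeomorphism.  For
  $p=1$ the argument of $m_1$ is strictly monotonic by~(a) and makes
  one turn by~(b), which suffices.  Let $p\geq2$ and $z^0\neq0$, say
  with $z^0_p\neq0$.  The last summand is smooth near $z^0_p$.  Its
  derivative $L$ at $z^0_p$ maps $\C$ isomorphically onto the plane
  spanned by $m_p$ and $m_p'$ at $\arg z^0_p$.  Modulo this plane,
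  $m_1,\ldots,m_{p-1}$ satisfy (a) and~(b).  By the induction
  hypothesis, the map
  \begin{equation*}
    \Psi_0(z)=\sum_{j<p}|z_j|\,m_j(\arg z_j)+Lz_p
  \end{equation*}
  therefore has a Lipschitz inverse: its value modulo the plane
  determines $z_1,\ldots,z_{p-1}$, and then $z_p$ can be recovered.
  The Lipschitz constant of $\Psi-\Psi_0$ is arbitrarily small on
  small neighbourhoods of $z^0$, so $\Psi$ is injective near $z^0$.
  By invariance of domain, $\Psi$ is a proper local homeomorphism from
  $\C^p\setminus\{0\}$ to $\R^{2p}\setminus\{0\}$, and thus a covering.
  As $\R^{2p}\setminus\{0\}$ is simply connected, $\Psi$ is a
  homeomorphism.
\end{proof}

\begin{theorem}\label{T:max}
  Let $m_1,\ldots,m_p$ be admissible and let $\psi$ be an analytic
  diffeomorphism of $\T^p$.  Then the densities proportional to
  \begin{equation}\label{eq:family}
    \exp\bigl(\eta^\top S(\psi(x))\bigr),\qquad\eta\in\R^{2p},
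  \end{equation}
  satisfy {\rm (U)}, {\rm (P)} and {\rm (L)} and have dimension $2p$.
  Every $\eta$ can be written as $\sum_j\kappa_jm_j(\mu_j)$ with
  $\kappa_j\geq0$, uniquely except that $\mu_j$ is arbitrary if
  $\kappa_j=0$.  The maxima of~\eqref{eq:family} are the points with
  $\psi_j(x)=\mu_j$ for all $j$ with $\kappa_j>0$.

  Conversely, every family of positive real-analytic densities on
  $\T^p$ which satisfies {\rm (U)}, {\rm (P)} and {\rm (L)} and has
  dimension $2p$ is contained in a family~\eqref{eq:family}.
\end{theorem}

\begin{proof}
  For the first part we can assume that $\psi$ is the identity.
  Differentiating~\eqref{eq:S} gives
  \begin{equation}\label{eq:dS}
    m_j^\top\partial_iS=0,\qquad
    m_j'^\top\partial_iS=\delta_{ij}b_j,\qquad
    m_j^\top\partial_i\partial_kS=-\delta_{ij}\delta_{jk}b_j,
  \end{equation}
  where $m_j$ and $m_j'$ are evaluated at $\theta_j$.  Expanding
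  $\eta$ in the basis~(a), we see that $f=\eta^\top S$ is critical at
  $\theta$ if and only if $\eta=\sum_j\kappa_jm_j(\theta_j)$ with real
  $\kappa_j$.  In this case $f(\theta)=\sum_j\kappa_j$ and
  $H_f(\theta)=-\diag(\kappa_jb_j)$.  In particular $f$ is constant
  only for $\eta=0$, so the dimension is $2p$.  At a local maximum all
  $\kappa_j$ are non-negative.  By lemma~\ref{L:polar}, all local
  maxima therefore lie in the subtorus described in the theorem, and
  $f$ is constant on this subtorus.  This proves~(U).  Condition~(P)
  is clear, and the choice $\eta=\sum_jm_j(\mu_j)$ gives~(L).

  For the converse, let $V$ be the span of all log-densities, so that
  $\dim W_x=p$ for all $x$.  We begin by showing that $U=\T^p$.  Let
  $x\in U$ and $y\in C_j(x)$, and let $f\in W_y$ satisfy $H_f(y)=0$.
  By lemma~\ref{L:rank} we have $f\in W_x$ and $H_f(x)=0$, so $f=0$
  by~\eqref{eq:inj}.  The matrices $A(y,f)$ thus form a
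  $p$-dimensional space of commuting symmetric matrices.  Such a space
  contains a matrix with simple eigenvalues, so $y\in U$.  Hence the
  ovals $C_j(x)$ lie in $U$ and are closed orbits of $u_j$, with
  periods which depend continuously on $x$.  Let $\Phi_j^t$ be the
  flow of $u_j$, rescaled so that all orbits have period $2\pi$.  As
  in \citet{BoSa58}, we compose these flows.  For $x_0\in U$, the map
  \begin{equation*}
    \T^p\to U\subseteq\T^p,\qquad
    t\mapsto\Phi_p^{t_p}\circ\cdots\circ\Phi_1^{t_1}(x_0),
  \end{equation*}
  sends the $j$th coordinate circle to a loop with winding vector
  $\alpha_j$.  It has degree $\pm1$ and is therefore onto.  This
  proves $U=\T^p$.

  Next we construct $\psi$.  The map~\eqref{eq:inj} is now bijective
  at every point.  Let $\nu_j(x)$ be the unit vector in $W_x$ with
  $\lambda_j<0$ and $\lambda_i=0$ for $i\neq j$; it is analytic in
  $x$.  Let $i\neq j$.  By lemma~\ref{L:rank}, applied in both
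  directions, the function $\nu_j(x)$ is critical along $C_i(x)$ and
  its Hessian has rank one at every point of this oval.  By continuity
  the non-zero eigenvalue is always $\lambda_j$ and remains negative.
  Hence the map $\nu_j\colon\T^p\to V$ is constant on $C_i(x)$.  On
  the other hand, differentiating the identity
  $\nabla(\nu_j(x))(x)=0$ in the direction $u_j$ shows that the
  function $d\nu_j(u_j)\in V$ has gradient
  $-H_{\nu_j(x)}(x)u_j\neq0$ at $x$.  So the map $\nu_j$ has constant
  rank one.

  Define a one-form $\omega_j$ by $\omega_j(u_j)=|d\nu_j(u_j)|$ and
  $\omega_j(u_i)=0$ for $i\neq j$.  By the constant rank theorem,
  $\omega_j$ is locally the differential of arc length along the image
  curve of $\nu_j$, so it is closed.  Its integral over $\alpha_i$ is
  zero for $i\neq j$ and is some $L_j>0$ for $i=j$.  Since the
  $\alpha_i$ are a basis of $\Z^p$, the function
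  $\psi_j=(2\pi/L_j)\int\omega_j$ is a well-defined angle.  The map
  $\psi=(\psi_1,\ldots,\psi_p)$ is a local diffeomorphism of $\T^p$
  which takes the $\alpha_j$ to the standard basis, and hence is an
  analytic diffeomorphism.  In the angles $\theta=\psi(x)$, the ovals
  $C_j$ are the coordinate circles and $\nu_j$ depends only on
  $\theta_j$.

  It remains to find the curves.  The function $\nu_j(\mu)$ is
  critical on the subtorus $\theta_j=\mu$, so it has a constant value
  $a_j(\mu)$ there.  On each oval $C_j$ it has a non-degenerate
  maximum at $\theta_j=\mu$, and since the oval is a convex curve, it
  is smaller elsewhere.  As $\nu_j(\mu)$ has mean zero, it follows
  that $a_j(\mu)>0$.  Put $S=T\circ\psi^{-1}$, and let
  $m_j(\mu)\in\R^{2p}$ be the coefficient vector of
  $\nu_j(\mu)/a_j(\mu)$.  By construction, the first equation
  in~\eqref{eq:S} and the first and third equations in~\eqref{eq:dS}
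  hold, with some functions $b_j>0$.  Differentiating with respect to
  $\theta_j$ gives the other two equations and $m_j''^\top S=-b_j$.
  The equations~\eqref{eq:dS} imply that the vectors $m_j$, $m_j'$ are
  independent, so (a) and~(c) hold.  The vectors $m_i(\theta_i)$,
  $m_i'(\theta_i)$ with $i\neq j$ span the linear functions which are
  constant on the $j$th coordinate circle through $\theta$.  Modulo
  these, $m_j(\mu)$ is an outer normal to this convex curve at the
  point $\theta_j=\mu$.  It turns once as $\mu$ goes round the circle,
  which gives~(b) and completes the proof.
\end{proof}

\medskip

\noindent
\textbf{Example~1} (independent angles).
Let $m_j$ be the unit circle in the $j$th coordinate plane of
$\R^{2p}$ and let $\psi$ be the identity.  Then $S(\theta)$ has
components $\cos\theta_j$ and $\sin\theta_j$, we have $b_j=1$,
and~\eqref{eq:family} is the independent von Mises model.
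Admissibility is an open condition in the $C^2$ topology.  Every
sufficiently small analytic perturbation of the $p$ circles therefore
gives another exponential family which is unimodal for all parameter
values.

\medskip

\noindent
\textbf{Example~2} (dependence without a parameter).
On $\T^2$ consider the log-densities
\begin{equation*}
  \kappa\,(2+\cos\theta_2)\cos(\theta_1-\mu)
    +a\cos\theta_2+b\sin\theta_2,
  \qquad\kappa\geq0,\quad a,b\in\R.
\end{equation*}
They form the four-dimensional space spanned, modulo constants, by the
squared distance functions on a torus of revolution \citep[see][]{Ba70}.
If $\kappa>0$, every local maximum has $\theta_1=\mu$, and what
remains is a trigonometric polynomial of degree at most one in
$\theta_2$.  Conditions (U), (P) and (L) follow easily.  The two
angles are dependent, so rotation invariance cannot be omitted from
corollary~\ref{C:rot}.  The dependence cannot be adjusted, however,
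and the precision matrix at the mode is always diagonal.

\medskip

Two questions remain open.  Families of dimension less than $2p$
exist: the distance functions on a thin tube in $\R^4$ around a torus
of revolution, which is taut by \citet{Pi86}, give one of dimension
$5$ on $\T^3$.  Theorem~\ref{T:main} applies to such families, but we
have not shown that each of them is contained in a
family~\eqref{eq:family}.  Also, our proof depends on analyticity,
above all in lemma~\ref{L:continue}, and we do not know whether
theorem~\ref{T:main} holds for densities which are merely smooth.

\end{document}
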